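\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{A few gradient steps find the strongest attack on random ReLU networks, up to a critical radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cherapanamjeri, Gidel and Tachet des Combes proved that a random two-layers network is nearly linear around a given input, so that one gradient step is a nearly optimal attack at small radius. They left open the landscape at radii comparable to the norm of the input. We treat these radii, for networks with any fixed number $L$ of hidden layers and any width much larger than the dimension $d$. We compute the strength of the best perturbation, and of the best perturbation that gradient-based attacks can find. The latter is approached with a number of gradient evaluations independent of $d$. Exceeding it takes $\Omega(d)$ forward and backward passes, whatever the attacker computes in between. For the ReLU the two values coincide at every radius if $L\le3$. For large $L$ they coincide exactly up to a critical relative radius $(15.2\ldots+o(1))/L$, beyond which their ratio grows up to order $\sqrt{\log L}$.
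\end{abstract}

\section{Introduction}
Consider the random function on the unit sphere $\mS^{d-1}$ computed by a network with $L$ hidden layers of width $k$:
\begin{equation}\label{eq:model}
f(y)=F(Wy),\qquad F(z)=\frac1{\sqrt k}\,a\cdot\psi\big(W_L\,\psi(\cdots W_2\,\psi(z))\big).
\end{equation}
All weights are independent. The matrix $W\in\R^{k\times d}$ has $\cN(0,1)$ entries, $W_2,\dots,W_L\in\R^{k\times k}$ have $\cN(0,1/k)$ entries, and $a$ is uniform in $\{-1,1\}^k$. The activation $\psi$ is Lipschitz, not affine, continuously differentiable outside a finite set, and normalized by $\E\,\psi(X)^2=1$ for $X\sim\cN(0,1)$. For $L=1$ this is the two-layers model of \cite{BCGT}, with inputs divided by $\sqrt d$. We keep $\psi$ and $L$ fixed and work in the overcomplete regime
\[
d\to\infty,\qquad k/d\to\infty ,
\]
with no other condition on $k$. We write w.h.p.\ for ``with probability tending to one''.

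Fix an input $x\in\mS^{d-1}$ and a radius $\theta\in(0,\pi/2]$. An attacker wants to maximize $f$ over the cap $K_\theta=\{y\in\mS^{d-1}:x\cdot y\ge\cos\theta\}$. We ask how large the maximum is, and whether gradient-based attacks reach it. To cover all such attacks at once, call \emph{$T$-pass attack} any randomized procedure that
\begin{itemize}
\item knows $x,\psi,a,W_2,\dots,W_L$ and has unlimited computing power;
\item accesses $W$ only through $T$ adaptively chosen products $Wv$ or $W^\top u$;
\item outputs a point of $K_\theta$.
\end{itemize}
Evaluating $f$ and $\nabla f$ at a point costs two passes. The class thus contains projected gradient ascent with any step sizes, momentum and restarts. It also contains attacks that use surrogate derivatives, losses on hidden layers, or Hessian-vector products.

The answers depend only on the kernel of the network. Let $\kappa(t)=\E[\psi(X)\psi(Y)]$ for standard Gaussians $X,Y$ with correlation $t$, and let $\xi=\kappa\circ\dots\circ\kappa$ ($L$ times). Put $q=\cos^2\theta$, and let $\cM_q$ be the set of continuous nonincreasing functions $\phi:[q,1]\to(0,\infty)$. Define
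\begin{gather*}
\cP(\phi)=\frac12\left[\xi'(q)\phi(q)+\int_q^1\Big(\xi''(t)\phi(t)+\frac1{\phi(t)}\Big)dt\right],\\
\ALG(\theta)=\inf_{\phi\in\cM_q}\cP(\phi),\qquad
\OPT(\theta)=\inf_{\phi\in\cM_q,\ \phi\text{ concave}}\cP(\phi).
\end{gather*}

\begin{theorem}\label{thm:opt}
One has $\max_{K_\theta}f/\sqrt d\to\OPT(\theta)$ in probability.
\end{theorem}

\begin{theorem}\label{thm:alg}
There is a constant $C=C(\psi,L)$ such that the following holds for every $\epsilon>0$.
\begin{enumerate}
\item[(a)] An explicit attack, which only evaluates $\nabla f$, at a number of points independent of $d$ and $k$, outputs $y\in K_\theta$ with $f(y)\ge(\ALG(\theta)-\epsilon)\sqrt d$ w.h.p.
\item[(b)] For any $T=T(d)$, the output $y$ of any $T$-pass attack satisfies w.h.p.
\[
f(y)\le(\ALG(\theta)+\epsilon)\sqrt d+C\sqrt T .
\]
\end{enumerate}
\end{theorem}

To read this in terms of adversarial examples, take the classifier $\mathrm{sign}(M\sqrt d-f)$, whose margin at $x$ is about $M\sqrt d$. If $0<M<\ALG$, an adversarial example is found in $O(1)$ passes. If $M>\OPT$, there is none. In between, adversarial examples exist and finding one takes $\Omega(d)$ passes. This order is tight, since $d$ passes reveal all of $W$. Our last theorem says when the middle regime is empty for the ReLU.

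\begin{theorem}\label{thm:relu}
Let $\psi(t)=\sqrt2\max(0,t)$. For every $L$ there is $\theta_L\in(0,\pi/2]$ such that $\ALG(\theta)=\OPT(\theta)$ if and only if $\theta\le\theta_L$. Moreover:
\begin{enumerate}
\item[(a)] $\sin\theta_L\ge\min(1,3/L)$. In particular $\theta_L=\pi/2$ for $L\le3$.
\item[(b)] $\lim_{L\to\infty}L\theta_L=3\pi\sqrt{(39+16\sqrt6)/30}=15.2\ldots$
\item[(c)] If $L\sin\theta\ge3$ then, up to universal constant factors,
\[
\ALG(\theta)\asymp\frac1L,\qquad\OPT(\theta)\asymp\frac{\sqrt{\log(L\sin\theta)}}{L}.
\]
\end{enumerate}
\end{theorem}

For two-layers ReLU networks, Lemma \ref{lem:var} below gives the closed form
\[
\OPT(\theta)=\ALG(\theta)=\frac1{\sqrt\pi}\Big[(\pi-\tau)\sqrt{\sin\tau}+\int_0^\tau\sqrt{\sin r}\,dr\Big],
\]
where $\tau\in(0,\pi/2)$ solves $\cos\tau-(\pi-\tau)\sin\tau=\cos^2\theta$. At $\theta=\pi/2$ this is $0.991\ldots$, while a single gradient step of the best length achieves $0.579\ldots$ (see the end of Section \ref{sec:alg}).

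\subsection{Related works}
Gradient methods were shown to find adversarial examples on random networks by Daniely and Schacham \cite{DS} for shrinking widths, and by Bubeck, Cherapanamjeri, Gidel and Tachet des Combes \cite{BCGT} for two layers. This was extended to constant depth in \cite{BBC}, to general activations and widths in \cite{MW}, and to convolutional networks in \cite{DM}. All these results concern radii $\theta=o(1)$. The authors of \cite{BCGT} call constant $\theta$ the \emph{macroscopic scale}. They point out that infinitely wide polynomial networks are spherical spin glasses, and ask if the theory of these landscapes extends to other activations and to finite width. We answer this for the maximum and for its accessibility, at every overcomplete width.

The practical question behind our results is due to Madry et al.\ \cite{Madry}. They proposed, on experimental grounds, that multi-step first-order methods essentially solve the non-concave problem faced by an attacker. Theorems \ref{thm:opt}--\ref{thm:relu} decide when some first-order method does so in the model \eqref{eq:model}. Above $\theta_L$ these methods underestimate the damage, although the network contains no defense of the kind studied in \cite{ACW}.

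The quantities $\OPT$ and $\ALG$ come from the theory of Gaussian spherical spin glasses. The first is the ground state formula of Chen and Sen \cite{CS} and Jagannath and Tobasco \cite{JT}, which builds on \cite{Tal,Chen}. We transfer it to networks by standard comparison arguments \cite{Chat}. The second is the energy reached by the algorithms of Subag \cite{Subag}, El Alaoui, Montanari and Sellke \cite{EMS} (following \cite{Mon}), and Sellke \cite{Sellke}. The role of the concavity of $(\xi'')^{-1/2}$ is also known from \cite{CS,Subag}. Our attack borrows the orthogonal increments of these algorithms, and its first phase is a version of Bolthausen's iteration \cite{Bolt}.

The main new results are Theorems \ref{thm:alg}(b) and \ref{thm:relu}. The closest work to the former is by Huang and Sellke \cite{HS}. They prove that $\ALG$ is a barrier in Gaussian spin glasses for algorithms with Lipschitz dependence on the disorder, which include gradient methods run for a bounded number of steps. We assume no stability, allow up to linearly many steps, and treat finite networks. Section \ref{sec:inf} derives the corresponding statement for spin glasses. Our Lemma \ref{lem:replica} is a one-level relative of their branching argument. Gaussian conditioning on matrix-vector products is classical: it is used in \cite{Bolt}, for one gradient step in \cite{MW}, and for linear query lower bounds in regression in \cite{BHSW}.

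We do not treat proportional widths $k\asymp d$. There the two-layers problem is of perceptron type; see \cite{MZ,MBBDN} for algorithms and replica predictions. We also leave open $\ell_\infty$ perturbations, the smallest $L$ with $\theta_L<\pi/2$, and whether plain projected gradient ascent reaches $\ALG$.

\subsection{The macroscopic landscape of random neural networks}\label{sec:landscape}
We first explain informally where $\ALG$ comes from. An attack explores orthonormal directions $e_0=x,e_1,e_2,\dots$ A direction found by a backward pass $W^\top u_i$ satisfies $We_i\simeq g_i+\sqrt d\,u_i$, with $g_i$ a fresh Gaussian vector. So at $y=\sum s_ie_i$ the first hidden layer receives a Gaussian vector $\sum s_ig_i$ of norm $\sqrt k$, plus a correction of norm at most $\sqrt d\ll\sqrt k$. The part of a macroscopic move that the attacker controls is therefore small in the hidden layer, and there the local linearity of \cite{BCGT,BBC} applies:
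\[
f(y)\simeq\sqrt d\,\sum_i s_i\,(u_i\cdot B),\qquad B=\nabla F\Big(\sum_i s_ig_i\Big).
\]
However, $u_i$ must be chosen before $g_i,g_{i+1},\dots$ are seen. When a fraction $t$ of $\sum s_i^2$ has been spent, the predictable part of $B$ has squared norm $\xi'(t)$. If $\Gamma(t)$ is the squared norm of the part of $B$ captured by then, the attacker earns $\sqrt d\int_q^1\sqrt{\Gamma'}$, subject to $\Gamma(q)=0$ and $\Gamma\le\xi'$.

We now solve this deterministic problem. By Hermite expansion, $\kappa$ and $\xi$ are power series with nonnegative coefficients, and $\kappa'(t)=\E[\psi'(X)\psi'(Y)]$. Hence $\xi'(1)<\infty$, and $\xi'$ is convex and strictly increasing on $[0,1]$. The function $(t-q)\xi''(t)-\xi'(t)$ is nondecreasing on $(q,1)$. Let
\[
t_*=\inf\{t\in(q,1):(t-q)\xi''(t)\ge\xi'(t)\},
\]
with $t_*=1$ if the set is empty. Note that $t_*=q$ exactly when $\xi'(q)=0$. The next lemma is essentially known \cite{CS,Sellke,HS}.

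\begin{lemma}\label{lem:var}
One has $\ALG=\sqrt{(t_*-q)\xi'(t_*)}+\int_{t_*}^1\sqrt{\xi''}$. Moreover $\ALG=\OPT$ if and only if $(\xi'')^{-1/2}$ is concave on $(t_*,1)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be affine on $[q,t_*]$ with $\Gamma(q)=0$, and equal to $\xi'$ on $[t_*,1]$. Since $\xi'(t)/(t-q)$ is strictly decreasing on $(q,t_*)$, we have $\Gamma\le\xi'$. The function $\phi_*=(\Gamma')^{-1/2}$ is continuous and nonincreasing on $(q,1)$, and constant on $(q,t_*)$. Integration by parts gives, for $\phi\in\cM_q$,
\begin{align}
2\cP(\phi)&=\xi'(1)\phi(1)+\int_q^1\xi'\,|d\phi|+\int_q^1\frac{dt}{\phi}\label{eq:parts}\\
&=2\int_q^1\sqrt{\Gamma'}\,dt+\int_q^1\Big(\sqrt{\Gamma'\phi}-\frac1{\sqrt\phi}\Big)^2dt+\int_q^1(\xi'-\Gamma)\,|d\phi|.\notag
\end{align}
The last two terms are nonnegative. For $\phi=\max(\eta,\min(\phi_*,1/\eta))$ the last one vanishes, and the other tends to $0$ with $\eta$ by dominated convergence. Thus $\ALG=\int\sqrt{\Gamma'}$, which is the stated formula.

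The concavity condition says that $\phi_*$ is concave. If it holds, the functions $\phi_*+\eta$ show that $\OPT=\ALG$. Conversely, if $\OPT=\ALG$, the middle term tends to $0$ along a sequence of concave functions. A subsequence converges almost everywhere to $\phi_*$, which is therefore concave.
\end{proof}

\subsection{Proof strategy}
Section \ref{sec:scaling} describes $F$ near one or two Gaussian vectors, with failure probability $e^{-ck}$. As $k\gg d$, these estimates survive union bounds over $e^{O(d)}$ points. Section \ref{sec:opt} uses them to compare $f$ with a Gaussian process. Section \ref{sec:alg} makes the picture above rigorous. The difficulty is that the attacker chooses the coefficients $s_i$ at the very end. We handle it by proving the bound for each \emph{fixed} $s$ with failure probability $e^{-ck}$, which then covers all $s$ at once. Section \ref{sec:relu} studies the concavity condition through the Schwarzian derivative, which behaves well under composition of layers.

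\subsection{Scaling of features and gradients}\label{sec:scaling}
Constants $C$ depend only on $\psi$ and $L$. Constants $c>0$ may also depend on accuracy parameters, and bounds $e^{-ck}$ are meant for large $k$. With probability $1-e^{-ck}$,
\begin{equation}\label{eq:norms}
\|W\|\le3\sqrt k,\qquad\|W_2\|,\dots,\|W_L\|\le3 .
\end{equation}
For $z\in\R^k$, define the forward and backward passes by
\begin{gather*}
z_1=z,\qquad z_{j+1}=W_{j+1}\psi(z_j),\\
p_L=a,\qquad\beta_j=\psi'(z_j)\odot p_j,\qquad p_{j}=W_{j+1}^\top\beta_{j+1},
\end{gather*}
where $\odot$ is the coordinatewise product and $\psi'=0$ at the exceptional points. Put $b(z)=\beta_1/\sqrt k$ and $\nabla f(y)=W^\top b(Wy)$. The chain rule holds almost everywhere along a segment, so
\begin{equation}\label{eq:ftc}
F(z+v)-F(z)=\int_0^1b(z+rv)\cdot v\,dr .
\end{equation}
Under \eqref{eq:norms} we have $\|b\|\le C$ everywhere.

We use two standard tools \cite{BLM}. First, Dudley's inequality: if $(Z_y)_{y\in\mS^{n-1}}$ has subgaussian increments of scale $\sigma\|y-y'\|$, then
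\begin{equation}\label{eq:dudley}
\E\sup_{\|y-y'\|\le\eta}|Z_y-Z_{y'}|\le C\sigma\eta\sqrt{n\log(4/\eta)}\qquad(0<\eta\le2).
\end{equation}
Second, a convex $C$-Lipschitz function of independent signs or Gaussians has variance $O(1)$. Conditionally on hidden layers satisfying \eqref{eq:norms}, the first tool applies to $f$ with $\sigma=C$, and the second to the maximum of $f$ or $|f|$ over any set.

Write $\|v\|_k=\|v\|/\sqrt k$. A \emph{$t$-pair} is a pair of vectors in $\R^k$ whose coordinates are i.i.d.\ pairs of standard Gaussians with correlation $t$. We write $A\approx A'$ if for every $\epsilon>0$ there is $c>0$, independent of $t$, such that $A$ and $A'$ are within distance $\epsilon$ with probability $1-e^{-ck}$. For vectors of $\R^k$ the distance is measured in $\|\cdot\|_k$.

\begin{lemma}\label{lem:hidden}
Let $t\in[-1,1]$ and let $(g,g')$ be a $t$-pair independent of $F$. Put $t_1=t$ and $t_{j+1}=\kappa(t_j)$.
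\begin{enumerate}
\item[(a)] On an enlarged probability space, there are $t_j$-pairs $(\zeta_j,\zeta_j')$ with $z_j(g)\approx\zeta_j$ and $z_j(g')\approx\zeta_j'$.
\item[(b)] $b(g)\cdot b(g')\approx\xi'(t)$.
\item[(c)] For every $\epsilon>0$ there are $\eta,c>0$ such that, with probability $1-e^{-ck}$, one has $\|b(g+v)-b(g)\|\le\epsilon$ for all $\|v\|_k\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Primes on $z_j,p_j,\beta_j$ refer to the input $g'$. Gram matrices are normalized by $1/k$.

(a) Assume the claim for $j$. Since $\psi$ is Lipschitz, Bernstein's inequality shows that the Gram matrix $\hat\Sigma$ of $(\psi(z_j),\psi(z_j'))$ satisfies $\hat\Sigma\approx\Sigma$, the correlation matrix with off-diagonal entry $t_{j+1}$. We can write $(z_{j+1},z_{j+1}')=Z\hat\Sigma^{1/2}$ with $Z$ a standard Gaussian $k\times2$ matrix. The matrix square root is uniformly continuous, so $Z\Sigma^{1/2}$ is the required pair.

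For (b) and (c) we need a stability property. Let $\zeta$ be a standard Gaussian vector, and let $\gamma$ consist of i.i.d.\ signs, or of i.i.d.\ centered Gaussians of fixed variance. For every $\epsilon>0$ there is $\eta>0$ such that, with probability $1-e^{-ck}$,
\begin{equation}\label{eq:stab}
\|(\psi'(z)-\psi'(\zeta))\odot\gamma\|_k\le\epsilon\quad\text{whenever }\|z-\zeta\|_k\le\eta .
\end{equation}
Indeed, for large $M$ the coordinates with $|\gamma_i|>M$ contribute at most $\epsilon/2$, by Bernstein's inequality. It remains to make $\|\psi'(z)-\psi'(\zeta)\|_k\le\epsilon/(2M)$. Take a compact set $A$ of Gaussian measure at least $1-\epsilon'$ that avoids the exceptional points. Take $r>0$ such that $\psi'$ changes by at most $\epsilon'$ within distance $r$ of any point of $A$. With probability $1-e^{-ck}$, for every $z$ as in \eqref{eq:stab}, all but $(2\epsilon'+\eta^2/r^2)k$ coordinates satisfy $\zeta_i\in A$ and $|z_i-\zeta_i|\le r$. As $\psi'$ is bounded, it suffices to take $\epsilon'$ and then $\eta$ small.

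(b) We show by downward induction that $p_j\approx\gamma_j$ and $p_j'\approx\gamma_j'$, where $(\gamma_j,\gamma_j')$ is independent of the forward passes and has i.i.d.\ centered rows with variances $\kappa'(1)^{L-j}$ and covariance $\prod_{j<i\le L}\kappa'(t_i)$. For $j=L$ take $\gamma_L=\gamma_L'=a$. For $j<L$ the rows will be Gaussian. By (a) and \eqref{eq:stab}, the claim for $j$ gives $\beta_j\approx\psi'(\zeta_j)\odot\gamma_j$, and likewise for $\beta_j'$. Bernstein's inequality then yields
\begin{equation}\label{eq:gram}
\|\beta_j\|_k^2\approx\|\beta_j'\|_k^2\approx\kappa'(1)^{L-j+1},\qquad\frac{\beta_j\cdot\beta_j'}k\approx\prod_{j\le i\le L}\kappa'(t_i).
\end{equation}
For $j=1$ this is (b).

For the induction step, let $P$ project onto the span of $\psi(z_j)$ and $\psi(z_j')$, and let $\hat W$ be a fresh copy of $W_{j+1}$. The matrix $\tilde W=W_{j+1}(I-P)+\hat WP$ has the law of $W_{j+1}$. It is independent of the forward passes and of $a,W_{j+2},\dots,W_L$ taken together, and these determine $\beta_{j+1}$ and $\beta_{j+1}'$. We have
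\[
p_j=\tilde W^\top\beta_{j+1}+P(W_{j+1}-\hat W)^\top\beta_{j+1}.
\]
The last term is the image of $a$ under a matrix that is independent of $a$, has rank at most $2$, and has norm at most $C$ with probability $1-e^{-ck}$. By Hoeffding's inequality it is $\approx0$. The pair $(\tilde W^\top\beta_{j+1},\tilde W^\top\beta_{j+1}')$ equals $Z\hat\Sigma^{1/2}$, where $\hat\Sigma$ is now the Gram matrix of $(\beta_{j+1},\beta_{j+1}')$ and $Z$ is standard Gaussian and independent of the forward passes. We conclude as in (a), using \eqref{eq:gram} for $j+1$.

(c) Under \eqref{eq:norms}, $\|z_j(g+v)-z_j(g)\|_k\le C\eta$, and
\begin{align*}
\|\beta_j(g+v)-\beta_j(g)\|_k\le{}&C\|\beta_{j+1}(g+v)-\beta_{j+1}(g)\|_k\\
&+\big\|\big(\psi'(z_j(g+v))-\psi'(z_j(g))\big)\odot p_j(g)\big\|_k,
\end{align*}
where the first term is absent for $j=L$. Since $z_j(g)\approx\zeta_j$ and $p_j(g)\approx\gamma_j$, \eqref{eq:stab} makes the last term as small as we wish, uniformly in $v$.
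\end{proof}

\section{Proof of Theorem \ref{thm:opt}}\label{sec:opt}
The only result we import from spin glass theory is the following.

\begin{theorem}[\cite{CS,JT}]\label{thm:cs}
Let $\nu$ be a polynomial with nonnegative coefficients, and let $H$ be the centered Gaussian process on $\mS^{d-1}$ with covariance $\nu(y\cdot y')$. Then $\max H/\sqrt d$ converges in probability to the infimum of $\frac12[\nu'(0)\phi(0)+\int_0^1(\nu''\phi+1/\phi)]$ over concave $\phi\in\cM_0$.
\end{theorem}

In these references the linear part of $H$ is a deterministic external field of squared strength $\nu'(0)$, which is equivalent by rotation invariance. The constant part of $H$ is of order one and plays no role.

\begin{lemma}\label{lem:gp}
If $H$ has covariance $\xi(y\cdot y')$, then $\max_{K_\theta}H/\sqrt d\to\OPT(\theta)$ in probability and in mean.
\end{lemma}

\begin{proof}
Theorem \ref{thm:cs} extends to power series $\nu$ with $\nu'(1)<\infty$. Indeed, write $\nu=\nu_1+\nu_2$, where $\nu_1$ is a truncation and $\nu_2'(1)\le\eta^2$. By \eqref{eq:dudley} the process with covariance $\nu_2$ has expected supremum norm $O(\eta\sqrt d)$. Replacing $\phi$ by $\min(\phi,1/\eta)$ shows that the infima for $\nu$ and $\nu_1$ differ by at most $\eta$.

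On the slice $\{x\cdot y=\cos\alpha\}$, where $0<\alpha\le\theta$, the process $H$ is a process on $\mS^{d-2}$ with $\nu(t)=\xi(\cos^2\alpha+t\sin^2\alpha)$. After an affine change of variable, and multiplication of $\phi$ by $\sin^2\alpha$, the limit of its normalized maximum is $\OPT(\alpha)$. This is at most $\OPT(\theta)$, because for $q'=\cos^2\alpha$ and $\phi\in\cM_q$,
\[
\xi'(q')\phi(q')\le\xi'(q)\phi(q)+\int_q^{q'}\xi''\phi .
\]
By \eqref{eq:dudley}, finitely many slices approximate the maximum over the cap to any accuracy. Convergence in mean follows because the maximum has bounded variance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Let $A$ be an $\eta$-net of $K_\theta$ with $|A|\le(3/\eta)^d$. Let $h(y)=\psi(z_L(Wy))$, and let $\bar h(y)$ be the same vector with coordinates clipped to $[-M,M]$. Given $\epsilon>0$, take $M$ large. By Lemma \ref{lem:hidden}(a), Bernstein's inequality and a union bound, w.h.p.\ \eqref{eq:norms} holds and
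\[
\|h(y)-\bar h(y)\|_k\le\epsilon,\qquad\Big|\frac{\bar h(y)\cdot\bar h(y')}k-\xi(y\cdot y')\Big|\le\epsilon\qquad\text{for all }y,y'\in A .
\]
Condition on such hidden layers. The maximum of $f$ has variance $O(1)$, so it suffices to compare its mean with that of $\max_{K_\theta}H$.

By \eqref{eq:dudley}, restricting either process to $A$ costs $C\eta\sqrt{d\log(4/\eta)}$. Replacing $h$ by $\bar h$ costs $\epsilon\sqrt{2\log(2|A|)}$. Replacing the maximum by the soft maximum $v\mapsto\lambda^{-1}\log\sum_{y\in A}e^{\lambda v_y}$ costs $\lambda^{-1}\log|A|$.

The third derivative of the soft maximum in a direction $w$ is at most $8\lambda^2\|w\|_\infty^3$. So replacing the signs $a_\ell$ one at a time by standard Gaussians costs $C\lambda^2M^3/\sqrt k$. The resulting process is Gaussian, with covariance entrywise within $\epsilon$ of that of $H$. The entries of the Hessian of the soft maximum have absolute sum at most $2\lambda$, so Gaussian interpolation between the two costs $\lambda\epsilon$.

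Take $\lambda=\sqrt{d/\epsilon}$. Since $k/d\to\infty$, the total cost divided by $\sqrt d$ vanishes when $d\to\infty$, then $\epsilon\to0$, then $\eta\to0$. Lemma \ref{lem:gp} concludes.
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{sec:alg}
Since $\max_{\mS^{d-1}}f\le C\sqrt d$ w.h.p., we may assume $T\le d/2$. We first put attacks in a normal form with rounds $i=0,\dots,m$. Round $i$ produces a unit vector $e_i\in\R^d$ and a vector $u_i\in\R^k$. Let $Q_i$ and $P_i$ project onto the spans of $e_0,\dots,e_i$ and of $u_0,\dots,u_i$. There are two kinds of round.
\begin{itemize}
\item \emph{Forward.} The attacker picks $e_i$ orthogonal to the previous ones, and $u_i=0$.
\item \emph{Backward.} The attacker picks a unit vector $u_i$ orthogonal to the previous ones, and $e_i$ is the normalization of $(I-Q_{i-1})W^\top u_i$.
\end{itemize}
In both cases the attacker is told $e_i$ and $We_i$. Round $0$ is forward, with $e_0=x$.

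After round $i$ the attacker knows $WQ_i$, and hence also $P_iW=P_iWQ_i$. So, by Gram--Schmidt, one round simulates any product $Wv$ or $W^\top u$. (If the product is already known, play an arbitrary forward round.) One last forward round puts the output in the span of the $e_i$. Thus we can take $m=T+1$. Let $E$ and $U$ have columns $e_i$ and $u_i$. The output is $Es$ for a unit vector $s=(s_0,\dots,s_m)$ with $s_0^2\ge q$.

\begin{lemma}\label{lem:normal}
On an enlarged probability space there are a filtration $(\cF_i)_{i\ge-1}$ and vectors $g_0,\dots,g_m\in\R^k$ with the following properties. The function $F$ is $\cF_{-1}$-measurable and $u_i$ is $\cF_{i-1}$-measurable. The vector $g_i$ is standard Gaussian, $\cF_i$-measurable and independent of $\cF_{i-1}$. The matrix $G$ with columns $g_i$ satisfies
\[
WE=G+U(\sqrt d\,I+\Delta),\qquad\|\Delta\|\le C(\sqrt m+\log d)\quad\text{w.h.p.}
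\]
\end{lemma}

\begin{proof}
We claim that, given $F$, the attacker's random seed and rounds $0,\dots,i$, the matrix $W(I-Q_i)$ has the law of $(I-P_i)\tilde W(I-Q_i)$ with $\tilde W$ standard Gaussian. Assume this for $i-1$. In a backward round,
\[
W(I-Q_{i-1})=u_iw^\top+(I-P_i)\tilde W(I-Q_{i-1}),\qquad w=(I-Q_{i-1})\tilde W^\top u_i ,
\]
and the two terms are independent. Here $e_i=w/\chi_i$, where $\chi_i=\|w\|$ has the $\chi$ distribution with $d-i$ degrees of freedom. Hence
\[
We_i=\chi_iu_i+(I-P_i)\tilde We_i,\qquad W(I-Q_i)=(I-P_i)\tilde W(I-Q_i),
\]
and these are independent given $w$. In a forward round the same formulas hold with $u_i=0$, and we set $\chi_i=\sqrt d$. This proves the claim.

Let $N=(N_{li})_{l\le i}$ be an upper triangular matrix of fresh standard Gaussians, and set
\[
g_i=(I-P_i)We_i+\sum_{l\le i}N_{li}u_l .
\]
Let $\cF_i$ be generated by $F$, the seed, and the rounds and columns of $N$ up to $i$. Given $\cF_{i-1}$, the two terms of $g_i$ are independent standard Gaussians in complementary orthogonal subspaces, as required. The identity holds with $\Delta=\mathrm{diag}(\chi_i-\sqrt d)-N$. Finally, w.h.p.\ $\max_i|\chi_i-\sqrt d|\le\sqrt m+\log d$ and $\|N\|\le C\sqrt m+\log d$.
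\end{proof}

The next lemma is the linearization announced in Section \ref{sec:landscape}.

\begin{lemma}\label{lem:linear}
For every $\epsilon>0$ there is $\eta>0$ such that w.h.p., for all $s\in\mS^m$,
\begin{gather}
\|b(Gs+v)-b(Gs)\|\le\epsilon\quad\text{whenever }\|v\|_k\le\eta,\label{eq:cont}\\
\|b(WEs)-b(Gs)\|\le\epsilon,\qquad\big|f(Es)-\sqrt d\;b(Gs)\cdot Us\big|\le2\epsilon\sqrt d+C\sqrt m .\label{eq:lin}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $G$ is standard Gaussian and independent of $F$, and $\|G\|\le3\sqrt k$ w.h.p. Lemma \ref{lem:hidden}(c) and a union bound over a net of $\mS^m$ of size $e^{O(d)}$ give \eqref{eq:cont}. The two tools of Section \ref{sec:scaling}, applied to $s\mapsto F(Gs)$, give $\sup_s|F(Gs)|\le C\sqrt m+\log d$ w.h.p. By Lemma \ref{lem:normal}, $WEs=Gs+v$, where $v=\sqrt d\,Us+U\Delta s$ has norm $O(\sqrt d)=o(\sqrt k)$. Now \eqref{eq:lin} follows from \eqref{eq:ftc}, \eqref{eq:cont} and $\|b\|\le C$.
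\end{proof}

We now bound how well the final gradient can be predicted. For a deterministic $s\in\mS^m$, write $B=b(Gs)$ and $\tau_i=s_0^2+\dots+s_i^2$.

\begin{lemma}\label{lem:replica}
For every $\epsilon>0$ there is $c>0$ such that, for all $s$, all $i$ and every $\cF_i$-measurable $v$ with $\|v\|\le1$,
\[
\P\big(v\cdot B>\sqrt{\xi'(\tau_i)}+\epsilon\big)\le e^{-ck}.
\]
\end{lemma}

\begin{proof}
Call this probability $p$. Write $Gs=\sum_{l\le i}s_lg_l+\sqrt{1-\tau_i}\,g$, with $g$ standard Gaussian and independent of $\cF_i$. Replacing $g$ by $n$ independent copies gives vectors $B^1,\dots,B^n$ that are i.i.d.\ given $\cF_i$. By Jensen's inequality, with probability at least $p^n$ they all satisfy $v\cdot B^l>\sqrt{\xi'(\tau_i)}+\epsilon$. In that case their mean $\bar B$ satisfies $\|\bar B\|^2>\xi'(\tau_i)+\epsilon^2$.

On the other hand, any two of the $n$ arguments of $b$ form a $\tau_i$-pair independent of $F$. Lemma \ref{lem:hidden}(b) gives
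\[
\|\bar B\|^2\approx\xi'(\tau_i)+\frac{\xi'(1)-\xi'(\tau_i)}n .
\]
For $n=\lceil2\xi'(1)/\epsilon^2\rceil$ we obtain $p^n\le e^{-c'k}$.
\end{proof}

\begin{lemma}\label{lem:fixed}
For every $\epsilon>0$ there is $c>0$ such that every deterministic $s\in\mS^m$ with $s_0^2\ge q$ satisfies $\P(B\cdot Us>\ALG+\epsilon)\le e^{-ck}$.
\end{lemma}

\begin{proof}
Fix $\phi\in\cM_q$ with $\cP(\phi)\le\ALG+\epsilon/2$, a number $\eta>0$, and a grid $q=r_0<\dots<r_J=1$. Group the rounds into blocks $I_j=\{i\ge1:r_{j-1}\le\tau_{i-1}<r_j\}$. An index $i\ge1$ that lies in no block has $s_i=0$. Put
\[
v_j=\sum_{i\in I_j}s_iu_i,\qquad\sigma_j=\sum_{i\in I_j}s_i^2,\qquad A_j=(B\cdot\hat v_j)^2,
\]
where $\hat v_j=v_j/\|v_j\|$, or $0$ if $v_j=0$. The $v_j$ are orthogonal, they sum to $Us$, and $\|v_j\|^2\le\sigma_j$. By construction,
\begin{equation}\label{eq:budget1}
\sigma_j+\dots+\sigma_J\le1-r_{j-1}.
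\end{equation}
If $i$ is the last index in $I_1\cup\dots\cup I_j$, then $\hat v_1,\dots,\hat v_j$ are $\cF_{i-1}$-measurable and $\tau_{i-1}<r_j$. Apply Lemma \ref{lem:replica} to their linear combinations with coefficients in a fixed fine net of $\mS^{j-1}$. With probability $1-e^{-ck}$ we get, for all $j$,
\begin{equation}\label{eq:budget2}
A_1+\dots+A_j\le\xi'(r_j)+\eta .
\end{equation}
Now
\[
2B\cdot Us\le2\sum_j\sqrt{A_j\sigma_j}\le\sum_j\phi(r_j)A_j+\sum_j\frac{\sigma_j}{\phi(r_j)} .
\]
Since $\phi$ is nonincreasing, summation by parts with \eqref{eq:budget2} and \eqref{eq:budget1} bounds the right side by
\[
\phi(q)(\xi'(q)+\eta)+\int_q^1\xi''\phi+\sum_j\frac{r_j-r_{j-1}}{\phi(r_j)} .
\]
This is at most $2\cP(\phi)+\epsilon$ for small $\eta$ and a fine grid, both independent of $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}(b)]
Apply Lemma \ref{lem:fixed} to each point of a fine net of $\{s\in\mS^m:s_0^2\ge q\}$, of size $e^{O(d)}=e^{o(k)}$. By \eqref{eq:cont}, $\|G\|\le3\sqrt k$ and $\|b\|\le C$, w.h.p.\ we have $b(Gs)\cdot Us\le\ALG+3\epsilon$ on the whole set. This includes the $s$ chosen by the attacker. Conclude with \eqref{eq:lin} and rescale $\epsilon$.
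\end{proof}

We turn to the attack. Its parameters are an integer $n$ and a grid $q=t_0<\dots<t_J=1$. It starts from $y_0=x\cos\theta$ and maintains an orthonormal list, initially $\{x\}$. For $j=0,\dots,J-1$ it does the following.
\begin{enumerate}
\item Extend the list by any $n$ vectors $\omega_{j,1},\dots,\omega_{j,n}$, keeping it orthonormal. Average $\nabla f$ over the points $y_{j,l}=y_j+\sqrt{1-t_j}\,\omega_{j,l}$.
\item Let $v_j$ be the normalized component of this average orthogonal to the list (any unit vector orthogonal to the list if the component vanishes). Append $v_j$, and set $y_{j+1}=y_j+\sqrt{t_{j+1}-t_j}\,v_j$.
\end{enumerate}
Since $\|y_j\|^2=t_j$, the $nJ$ query points and the output $y_J$ lie in $K_\theta$.

\begin{proof}[Proof of Theorem \ref{thm:alg}(a)]
We may assume $\xi'(q)>0$. Otherwise $q=0$ and $\ALG=\int_0^1\sqrt{\xi''}$, and we decrease $\theta$ slightly, using that $\cP(\phi)\ge\int_q^1\sqrt{\xi''}$ always holds.

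The average gradient in step $j$ is $W^\top\bar b_j$, where $\bar b_j=\frac1n\sum_lb(Wy_{j,l})$. So the attack is in normal form. The $\omega_{j,l}$ come from forward rounds. The $v_j$ come from backward rounds, whose vectors $u^{(0)},\dots,u^{(J-1)}$ are the Gram--Schmidt orthonormalization of $\bar b_0,\dots,\bar b_{J-1}$.

The points $y_{j,l}$ and $y_J$ have deterministic coordinates in the basis $E$. Distinct query points satisfy $y_{i,l}\cdot y_{j,l'}=t_{\min(i,j)}$, and $y_J\cdot y_{j,l}=t_j$. Put $B=b(Wy_J)$. Lemmas \ref{lem:hidden}(b) and \ref{lem:linear} give, in probability,
\begin{gather*}
\bar b_i\cdot\bar b_j\to\xi'(t_{\min(i,j)})+\mathbf 1_{i=j}\frac{\xi'(1)-\xi'(t_j)}n,\qquad B\cdot\bar b_j\to\xi'(t_j),\\
\frac{f(y_J)}{\sqrt d}-\sum_j\sqrt{t_{j+1}-t_j}\;B\cdot u^{(j)}\to0 .
\end{gather*}
Let $\delta_0=\xi'(q)$ and $\delta_j=\xi'(t_j)-\xi'(t_{j-1})$, all of which are positive. For $n=\infty$ the limits above say that the increments $\bar b_j-\bar b_{j-1}$ (with $\bar b_{-1}=0$) are orthogonal, with squared norm $\delta_j$ and inner product $\delta_j$ with $B$. Gram--Schmidt is continuous at positive definite Gram matrices. So for large $n$ the limit of $f(y_J)/\sqrt d$ is arbitrarily close to
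\begin{equation}\label{eq:value}
\sum_{j=0}^{J-1}\sqrt{(t_{j+1}-t_j)\,\delta_j}.
\end{equation}

It remains to choose the grid. Let $\mu=\xi'(t_*)/(t_*-q)$, and begin with many steps of the recursion $t_{j+1}=q+\xi'(t_j)/\mu$. This sequence increases to $t_*$, because $\mu(t-q)<\xi'(t)<\xi'(t_*)$ on $[q,t_*)$. Along it $\delta_j=\mu(t_{j+1}-t_j)$, so its contribution to \eqref{eq:value} approaches $\sqrt\mu\,(t_*-q)=\sqrt{(t_*-q)\xi'(t_*)}$. Then append $t_*$ and a regular grid of mesh $h$ on $[t_*,1]$. By Cauchy--Schwarz this contributes at least $\int_{t_*}^{1-h}\sqrt{\xi''}$ when $t_*<1$. By Lemma \ref{lem:var}, \eqref{eq:value} can be made larger than $\ALG-\epsilon/2$.
\end{proof}

For comparison, a single gradient step is one backward round with $u_1=b(Wx)/\|b(Wx)\|$. The same two lemmas show that, uniformly in $\alpha$,
\[
\frac{f(x\cos\alpha+e_1\sin\alpha)}{\sqrt d}\to\frac{\xi'(\cos\alpha)\sin\alpha}{\sqrt{\xi'(1)}} .
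\]
For two-layers ReLU networks this is $(1-\alpha/\pi)\sin\alpha$, whose maximum is $0.579\ldots$

\section{Proof of Theorem \ref{thm:relu}}\label{sec:relu}
From now on $\psi(t)=\sqrt2\max(0,t)$. For $t=\cos\alpha$ with $\alpha\in(0,\pi/2]$ one has \cite{ChoSaul}
\[
\kappa(t)=\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}\pi,\qquad\kappa'(t)=1-\frac\alpha\pi,\qquad\kappa''(t)=\frac1{\pi\sin\alpha}.
\]
Define $\alpha_0=\alpha$ and $\cos\alpha_{j+1}=\kappa(\cos\alpha_j)$. Since $\kappa(t)\ge t$, the $\alpha_j$ are nonincreasing. Also $\xi'(t)=\prod_{j<L}(1-\alpha_j/\pi)$.

The Schwarzian derivative of $g$ is $Sg=g'''/g'-\frac32(g''/g')^2$. It satisfies the chain rule $S(g\circ h)=(Sg\circ h)\,h'^2+Sh$. When $g'>0$ it equals $-2\sqrt{g'}\,((g')^{-1/2})''$. So Lemma \ref{lem:var} says that
\begin{equation}\label{eq:crit}
\ALG=\OPT\iff S(\xi')\ge0\text{ on }(t_*,1).
\end{equation}
For functions with positive derivatives, Cauchy--Schwarz applied to the second term of $g'Sg=g'''-\frac32g''^2/g'$ gives
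\begin{equation}\label{eq:super}
\Big(\sum g_j\Big)'\,S\Big(\sum g_j\Big)\ge\sum g_j'\,Sg_j .
\end{equation}

\begin{lemma}\label{lem:small}
If $L\sin\theta\le3$ then $S(\xi')\ge0$ on $(t_*,1)$.
\end{lemma}

\begin{proof}
Write $\ell=\log\xi'=\sum_{j<L}\ell_j$, where $\ell_0=\log\kappa'$ and $\ell_{j+1}=\ell_j\circ\kappa$. As $S(\exp)=-1/2$, we have $S(\xi')=S\ell-\ell'^2/2$. Direct computation at $t=\cos\alpha$ gives
\begin{equation}\label{eq:schw}
\ell_0'=\frac1{(\pi-\alpha)\sin\alpha},\qquad S\kappa=\ell_0'^2\Big((\pi-\alpha)\cot\alpha-\frac32\Big),
\end{equation}
and
\begin{equation}\label{eq:schw2}
S\ell_0\ge S(\kappa')=\frac{2+t^2}{2\sin^4\alpha}\ge\frac{(\pi-\alpha)^2}{\sin^2\alpha}\,\ell_0'^2 .
\end{equation}
By convexity of $\kappa$,
\[
\frac{\sin^2\alpha_1}{\sin^2\alpha}\ge\frac{1-\kappa(t)}{1-t}\ge\kappa'(t)\ge\kappa'(t)^2 .
\]
Hence $\ell_1'=\kappa'(t)/((\pi-\alpha_1)\sin\alpha_1)\le\ell_0'$. By iteration $\ell_j'\le\ell_0'$ for all $j$.

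Now let $t\in(t_*,1)$, so that $(t-q)\ell'(t)\ge1$. Then
\begin{equation}\label{eq:range}
(\pi-\alpha)\sin\alpha\le L(t-q).
\end{equation}
We draw two consequences. First, $t-q\le t\sin^2\theta$ gives $\pi-\alpha\le3\cot\alpha$. The function $\alpha+3\cot\alpha$ is decreasing and is less than $\pi$ at $\alpha=1$. So $\alpha<1$, and
\[
(\pi-\alpha)\cot\alpha\ge(\pi-1)^2/3>3/2 .
\]
The left side is decreasing in $\alpha$, so by \eqref{eq:schw} we have $S\kappa\ge0$ at every $\cos\alpha_j$. Second, $t-q=\sin^2\theta-(1-\cos\alpha)\le9/L^2-\frac12\sin^2\alpha$. With $X=L\sin\alpha$, \eqref{eq:range} gives $(\pi-1)X\le9-X^2/2$, and so $X<3$.

By the chain rule and \eqref{eq:schw2} at $\alpha_j\le\alpha$, we get $S\ell_j\ge\ell_j'^2(\pi-1)^2/\sin^2\alpha$. Then \eqref{eq:super} and H\"older's inequality give
\[
\ell'\,S\ell\ge\frac{(\pi-1)^2}{\sin^2\alpha}\sum_{j<L}\ell_j'^3\ge\frac{(\pi-1)^2}{X^2}\,\ell'^3\ge\frac{\ell'^3}2 ,
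\]
because $(\pi-1)^2>9/2$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $h=3\pi/L$ and $R_L(u)=\xi'(\cos hu)$ for $u\ge0$. As $L\to\infty$, $R_L(u)\to(1+u)^{-3}$ together with all derivatives, uniformly on bounded intervals.
\end{lemma}

\begin{proof}
The formula for $\kappa$ gives $2\sin^2(\alpha_1/2)=\frac{\alpha^2}2\big(1-\frac{2\alpha}{3\pi}+O(\alpha^2)\big)$, where the right side is entire in $\alpha$. So the map $\alpha\mapsto\alpha_1$ extends analytically to a complex neighborhood of $0$, with $\alpha_1=\alpha-\alpha^2/(3\pi)+O(\alpha^3)$. In the variables $u_j=\alpha_j/h$, the recursion reads $u_{j+1}=u_j-u_j^2/L+O(L^{-2})$ on bounded sets. This is Euler's scheme for $\dot u=-u^2$. Therefore $u_j=u/(1+ju/L)+O(1/L)$ for $j\le L$, uniformly for $u$ in compact subsets of $\{\mathrm{Re}\,u>-1/2\}$. It follows that
\[
\prod_{j<L}\Big(1-\frac{3u_j}L\Big)\to\exp\Big(-3\int_0^1\frac{u\,dr}{1+ru}\Big)=(1+u)^{-3}
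\]
uniformly on such sets. Cauchy's formula gives the convergence of derivatives.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $\rho(v)=\xi'(1-v/L^2)$ for $0\le v\le L^2$. Then $\rho(v)\le(1+\sqrt v/9)^{-3}$, and $\rho\ge1/2$ on $[0,1]$.
\end{lemma}

\begin{proof}
For $t=\cos\alpha$ we have $\sqrt{2(1-t)}\le\alpha\le\frac\pi2\sqrt{1-t}$. The second claim follows from $\xi'(t)\ge1-L\alpha/\pi$.

Integrating $\kappa'$ gives $(1-\kappa(t))/(1-t)=1-\bar r/\pi$, where $\bar r$ is the mean of the density proportional to $\sin r$ on $[0,\alpha]$. Since $\sin r$ increases and $\sin r/r$ decreases, $\alpha/2\le\bar r\le2\alpha/3$. Consequently
\[
\kappa'(t)\le\Big(\frac{1-\kappa(t)}{1-t}\Big)^{3/2},\qquad\frac1{\sqrt{1-\kappa(t)}}\ge\frac{1+\alpha/(4\pi)}{\sqrt{1-t}}\ge\frac1{\sqrt{1-t}}+\frac19 .
\]
Iterating both inequalities gives $\xi'(t)\le\big(\frac{1-\xi(t)}{1-t}\big)^{3/2}\le(1+L\sqrt{1-t}/9)^{-3}$.
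\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Since $\xi'(q)>0$ and $\xi''(t)\to\infty$ as $t\to1$, we have $q<t_*<1$ and
\begin{equation}\label{eq:tstar}
\sin^2\theta=1-t_*+\xi'(t_*)/\xi''(t_*).
\end{equation}
The right side has derivative $-\xi'\xi'''/\xi''^2<0$ in $t_*$. So $t_*$ is a continuous decreasing function of $\theta$. By \eqref{eq:crit} and Lemma \ref{lem:small}, the radii with $\ALG=\OPT$ form an interval $(0,\theta_L]$, and (a) holds.

(b) Put $t(u)=\cos hu$, so that $St=-h^2-\frac32h^2\cot^2hu$. The Schwarzian derivative of $(1+u)^{-3}$ is $-4/(1+u)^2$. By the chain rule and Lemma \ref{lem:limit},
\[
u^2\,t'(u)^2\,S(\xi')(t(u))=u^2(SR_L-St)(u)\longrightarrow\frac32-\frac{4u^2}{(1+u)^2},
\]
uniformly on bounded subsets of $(0,\infty)$. The limit is positive on $[0,u_c)$ and negative on $(u_c,\infty)$, where $u_c=(3+2\sqrt6)/5$. Fix $u>0$, and let $\theta$ be the radius for which $t_*=t(u)$. For large $L$, \eqref{eq:crit} gives $\theta\le\theta_L$ if $u<u_c$, and $\theta>\theta_L$ if $u>u_c$. By \eqref{eq:tstar} and Lemma \ref{lem:limit},
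\[
\frac{\sin^2\theta}{h^2}\to\frac{u^2}2+\frac{u(1+u)}3=\frac{u(2+5u)}6 .
\]
At $u=u_c$ the right side equals $(39+16\sqrt6)/30$, which proves (b).

(c) Let $V=L^2\sin^2\theta\ge9$. For $\phi\in\cM_q$, the function $\Phi(v)=L\phi(1-v/L^2)$ is positive and nondecreasing on $[0,V]$, and \eqref{eq:parts} becomes
\[
2L\,\cP(\phi)=\Phi(0)+\int_0^V\rho\,d\Phi+\int_0^V\frac{dv}{\Phi(v)} .
\]
By Lemma \ref{lem:decay}, the choice $\Phi=(1+v)^{5/4}$ makes the right side $O(1)$. The concave choice $\Phi=(1+v)\sqrt{\log V}$ makes it $O(\sqrt{\log V})$.

For the lower bounds, the first two terms sum to at least $\Phi(1)/2$. The third is at least $1/\Phi(1)$. If $\Phi$ is concave, then $\Phi(v)\le v\Phi(1)$ for $v\ge1$, and the third term is at least $\log V/\Phi(1)$. Hence $2L\,\ALG\ge\sqrt2$ and $2L\,\OPT\ge\sqrt{2\log V}$.
\end{proof}

\section{Infinite width}\label{sec:inf}
Theorem \ref{thm:alg}(b) puts no upper limit on $k$, so it also yields a lower bound for spherical spin glasses. Note that its proof uses only $(x\cdot y)^2\ge q$. For $\theta=\pi/2$ it therefore covers outputs anywhere on the sphere.

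\begin{corollary}
Let $\xi$ be a non-affine polynomial with nonnegative coefficients and $\xi(1)=1$. Let $H$ be the centered Gaussian polynomial on $\R^d$ with covariance $\xi(y\cdot y')$. Suppose an algorithm evaluates $H$ and $\nabla H$ at $o(d)$ adaptively chosen points and outputs $y\in\mS^{d-1}$. Then, for every $\epsilon>0$, w.h.p.\ $H(y)\le(\ALG(\pi/2)+\epsilon)\sqrt d$.
\end{corollary}

\begin{proof}
Write $\xi(t)=\sum c_p^2t^p$, let $h_p$ be the orthonormal Hermite polynomials, and let $w_\ell$ be the rows of $W$. The polynomial
\[
H_k(y)=\frac1{\sqrt k}\sum_{\ell=1}^ka_\ell\sum_pc_p\|y\|^p\,h_p\Big(\frac{w_\ell\cdot y}{\|y\|}\Big)
\]
has covariance $\xi(y\cdot y')$, and its value and gradient cost two passes. For fixed $d$ it converges in law to $H$ as $k\to\infty$. On the sphere it is the two-layers network with activation $\psi_0=\sum c_ph_p$.

Fix the algorithm's best random seed. By the theorems of Lusin and Tietze, we can replace its decision rules by continuous $\R^d$-valued ones, changing its run on $H$ with probability at most $1/d$. Call success the event that the output is nonzero and, after normalization, has value above $(\ALG+\epsilon)\sqrt d$. This is an open condition on the polynomial. So, for $k=k(d)$ large enough, the modified algorithm succeeds on $H_k$ with probability at least that of the original on $H$, minus $2/d$.

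Choose a normalized, smooth, Lipschitz $\psi$ with $\E(\psi-\psi_0)^2+\E(\psi'-\psi_0')^2\le\eta^2$, and let $f$ be the two-layers network with activation $\psi$ and the same weights. The derivative of its kernel is uniformly within $O(\eta)$ of $\xi'$. So by \eqref{eq:parts}, its threshold is at most $\ALG+\epsilon/3$ for small $\eta$.

For fixed $d$, the summands of $H_k-f$ are Lipschitz on $\mS^{d-1}$ with square integrable constants. Hence $H_k-f$ converges in law, in the uniform norm, to a Gaussian process \cite{JM}. That process has variance at most $\eta^2$ and increments of scale $\eta\|y-y'\|$. By \eqref{eq:dudley} and concentration, $\max|H_k-f|\le\epsilon\sqrt d/3$ w.h.p.\ if $\eta$ is small and $k(d)$ is large. Theorem \ref{thm:alg}(b), applied to $f$, now shows that the success probability tends to $0$.
\end{proof}

\end{document}
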